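\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\PS}{\mathrm{PS}}
\newcommand{\URBI}{\mathrm{URBI}}
\newcommand{\qmin}{\underline{q}}
\newcommand{\qmax}{\overline{q}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Exact Threshold for Partial Strategyproofness\\ under Efficiency and Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random assignment mechanisms cannot in general be strategyproof, ordinally efficient, and symmetric \citep{BM01}.
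We determine how much strategyproofness is compatible with the other two properties when the number of agents is large relative to the capacities.
Measured by partial strategyproofness \citep{MS21}, the highest degree that an ordinal mechanism can reach is exactly $\qmin/(\qmin+1)$, where $\qmin$ is the smallest capacity.
With unit capacities and at least $24$ agents, it is $1/2$.
The Probabilistic Serial mechanism guarantees this degree in every market.
Our main result is the matching impossibility, which holds even if agents can only swap two adjacent objects.
For $\qmin\geq 8$, we also locate the threshold to within $4/\qmin^2$ as soon as the number of agents is at least three times the largest capacity.
\end{abstract}

\noindent\textbf{Keywords:} Assignment, Partial Strategyproofness, Ordinal Efficiency, Symmetry, Probabilistic Serial, Local Incentive Constraints

\medskip
\noindent\textbf{JEL:} C78, D47, D82

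\section{Introduction}

A \emph{random assignment mechanism} collects rankings of indivisible objects and distributes the objects by lottery, without payments.
Three requirements are standard.
\emph{Ordinal efficiency} rules out changes of the probabilities that are unambiguous Pareto improvements.
\emph{Symmetry}, or equal treatment of equals, gives the same probabilities to agents who submit the same ranking.
\emph{Strategyproofness} makes truthful reporting a dominant strategy.
\citet{BM01} proved that the three are incompatible, and they proposed the \emph{Probabilistic Serial mechanism} (\emph{PS}), which satisfies the first two.

\emph{Partial strategyproofness} \citep{MS21} turns the third requirement into a quantity.
A mechanism is $r$-partially strategyproof if truthful reporting is dominant for every agent who, after normalization, values each object at most $r$ times as much as the next better one.
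The largest such $r$ is the mechanism's \emph{degree of strategyproofness}.
The classical impossibility excludes degree $1$, whereas PS has some positive degree in each market.
This leaves open the designer's main question: what is the highest degree that an ordinally efficient and symmetric mechanism can have, and which mechanism has it?
The answer might also depend on the misreports that are considered, because \citet{MS20a} showed that an $r$-guarantee against swaps of adjacent objects yields an $r^2$-guarantee against all misreports, and that this exponent cannot be lowered.

Earlier quantitative work has concentrated on PS.
\citet{KM10} proved that truthful reporting is dominant under PS if the smallest capacity $\qmin$ is at least about $1.76$ times the ratio between the agent's utility range and its smallest utility gap.
\citet{N26} obtained the threshold $\qmin+1$ for this ratio, as a special case of a result for a generalized PS mechanism.
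He also took up the question of whether other mechanisms can do better, and he established sharpness of his threshold by a construction with two schools.
The constant $\qmin+1$, and its interpretation as the number of agents who share the benefit of a manipulation, thus already appear in his work.
\citet{WWZ20} bounded the factor by which a manipulation of PS can raise an agent's utility.
On the axiomatic side, \citet{HHKKU14} characterized PS by ordinal efficiency, envy-freeness, and an invariance property that partial strategyproofness implies.
Symmetry is far weaker than envy-freeness and leaves the designer much more freedom.
For symmetric mechanisms, \citet{M16} and \citet{MS20b} strengthened the classical impossibility, but their results do not quantify the attainable degree.

In this paper, we answer the question for all markets in which the number of agents is large relative to the capacities.
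First, we prove that PS is $\qmin/(\qmin+1)$-partially strategyproof in every market, however many agents and objects it has.
Second, and this is our main result, we prove that no ordinally efficient and symmetric mechanism has a higher degree in any of these large markets, even if only adjacent swaps are allowed.
Hence PS is optimal market by market, and the local and global thresholds coincide.
Third, for $\qmin\geq 8$, we show that PS is close to optimal under a much weaker size condition.
Finally, we show that some condition on the market is needed: there are markets with two objects and an outside option in which an ordinally efficient and symmetric mechanism has degree at least $2/3$, while PS has degree $1/2$.

\section{Formal Model}

We follow the notation of \citet{MS20a}.
In a \emph{setting} $(N,M,q)$, there are $n$ agents $N$ and $m$ objects $M$, and object $j$ has a positive integer capacity $q_j$.
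Total capacity is at least $n$.
We write $\qmin=\min_j q_j$ and $\qmax=\max_j q_j$.
An outside option can be modeled as an object with capacity $n$, but we do not require one.

Agent $i$ has a strict preference order $P_i$ over $M$, and a \emph{profile} $P=(P_i,P_{-i})$ lists one order for each agent.
The set $U_{P_i}$ contains the utility functions $u:M\to\mathbb{R}_{\geq 0}$ for which $P_i:a\succ b$ implies $u(a)>u(b)$.

An \emph{assignment} is a non-negative matrix $x=(x_{i,j})$ with $\sum_j x_{i,j}=1$ for all $i$ and $\sum_i x_{i,j}\leq q_j$ for all $j$.
We call $x_{i,j}$ agent $i$'s \emph{share} of $j$, and we say that $i$ \emph{receives} $j$ if this share is positive.
Object $j$ is \emph{exhausted by} $G\subseteq N$ if $\sum_{i\in G}x_{i,j}=q_j$.
The expected utility from the row $x_i$ is $\mathbb{E}_{x_i}[u]=\sum_j u(j)x_{i,j}$.
A \emph{mechanism} $\varphi$ maps profiles to assignments, so all mechanisms in this paper are ordinal.

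\section{Notions of Strategyproofness, Efficiency, and Fairness}

We begin with the incentive concepts of \citet{MS20a,MS21}.

\begin{definition}[URBI]
For $r\in(0,1]$, the set $\URBI(r)$ consists of the utility functions $u$ such that $u(a)>u(b)$ implies
\[
u(b)-\min_j u(j)\;\leq\; r\Big(u(a)-\min_j u(j)\Big).
\]
\end{definition}

\begin{definition}[Partial \& Local Partial Strategyproofness]
In a given setting, $\varphi$ is \emph{$r$-partially strategyproof} if
\begin{equation}\label{eq:ic}
\mathbb{E}_{\varphi_i(P_i,P_{-i})}[u]\;\geq\;\mathbb{E}_{\varphi_i(P_i',P_{-i})}[u]
\end{equation}
holds for every agent $i$, profile $P$, misreport $P_i'$, and $u\in U_{P_i}\cap\URBI(r)$.
It is \emph{$r$-locally partially strategyproof} if this is required only when $P_i'$ arises from $P_i$ by swapping two adjacent objects.
The \emph{degree of strategyproofness} of $\varphi$ is the supremum of the bounds $r$ for which it is $r$-partially strategyproof, or $0$ if there are none.
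\end{definition}

Both requirements become stronger as $r$ grows.
For $r=1$, both are equivalent to strategyproofness \citep{C12}.

\begin{definition}[Ordinal Efficiency \& Symmetry]
An assignment $y$ \emph{dominates} $x$ at $P$ if $y\neq x$ and, for every agent $i$ and every $l$, the total share of $i$'s $l$ most preferred objects is at least as large under $y$ as under $x$.
A mechanism is \emph{ordinally efficient} if $\varphi(P)$ is undominated at every $P$.
It is \emph{symmetric} if $P_i=P_h$ implies $\varphi_i(P)=\varphi_h(P)$.
\end{definition}

\begin{definition}[Probabilistic Serial]
At each time $t\in[0,1)$, every agent consumes, at unit speed, the object that it ranks highest among those whose capacity has not run out.
$\PS_{i,j}(P)$ is the total amount of $j$ that $i$ consumes.
\end{definition}

\section{The Threshold}

Facts \ref{fact:bm} and \ref{fact:ps} describe the two ends of the range in which the highest attainable degree lies.

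\begin{fact}[\citealp{BM01}]\label{fact:bm}
With unit capacities and $n=m\geq4$, no ordinally efficient and symmetric mechanism is $1$-partially strategyproof.
\end{fact}

\begin{fact}[\citealp{BM01,BCKM13,MS21}]\label{fact:ps}
In every setting, PS is ordinally efficient and symmetric, and it is $r$-partially strategyproof for some $r>0$ that may depend on the setting.
\end{fact}

Our first result makes the bound in Fact \ref{fact:ps} explicit and independent of $n$ and $m$.

\begin{theorem}\label{thm:ps}
In every setting $(N,M,q)$, PS is $\dfrac{\qmin}{\qmin+1}$-partially strategyproof.
\end{theorem}

The proof is in Appendix \ref{app:ps}.
If a utility function has a ratio of range to smallest gap of at most $\qmin+1$, then it lies in $\URBI(\qmin/(\qmin+1))$.
The converse fails, since for $m\geq3$ the ratio is unbounded on every set $\URBI(r)$.
Theorem \ref{thm:ps} therefore does not follow from a guarantee in terms of this ratio.
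With unit capacities, for instance, a ratio of at most $2$ permits only three utility levels, while Theorem \ref{thm:ps} applies to rankings of any length.

The following two-school example, of the kind used by \citet{N26}, explains the constant.

\begin{example}\label{ex:two}
There are two objects $a,b$ and an outside option $\varnothing$.
Agent $i$ has the order $a\succ b\succ\varnothing$.
Of the other agents, $q_a$ report $a\succ\varnothing\succ b$, another $2q_b$ report $b\succ\varnothing\succ a$, and any remaining ones rank $\varnothing$ first.
Under PS, the truthful report gives $i$ a share $q_a/(q_a+1)$ of $a$ and none of $b$.
By swapping $a$ and $b$, the agent gains $\delta=q_b/(2q_b+1)$ of $b$ and loses only $\delta q_a/(q_a+1)$ of $a$.
Hence the degree of PS is at most $q_a/(q_a+1)$.
\end{example}

Example \ref{ex:two} does not constrain other symmetric mechanisms.
After the swap, agent $i$ has no equals.
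A mechanism can then take a full $\delta$ of $a$ from $i$ and give it to $i$'s competitors, which is efficient and removes the gain.
Our main result shows that, in a sufficiently rich market, no system of such corrections can raise the degree.

\begin{theorem}\label{thm:imp}
Suppose that a setting $(N,M,q)$ contains two objects $a\neq b$ and a set $C\subseteq M\setminus\{a,b\}$ such that $W=q_b+\sum_{c\in C}q_c$ satisfies
\begin{equation}\label{eq:size}
W\geq(q_a+11)\,q_b\qquad\text{and}\qquad n\geq(q_a+1)\,W.
\end{equation}
If a mechanism is ordinally efficient, symmetric, and $r$-locally partially strategyproof, then $r\leq q_a/(q_a+1)$.
\end{theorem}

The proof is in Appendix \ref{app:imp}.
It constructs a profile at which a manipulation cannot be punished.
A group of $q_a+1$ agents competes for $a$.
Their shares of the better objects in $C$ are calibrated so that the excess demand for $a$ equals the share $\delta$ of $b$ that one of them obtains by a swap.
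After the swap, no excess demand remains, and efficiency forces the mechanism to serve the whole group.
The manipulator thus loses exactly $\delta q_a/(q_a+1)$ of $a$.
The mechanism could still avoid the problem by giving some of $b$ to the truthful group members.
We exclude this by an induction over the reports of the other agents who compete for $b$.

Together, the two theorems determine the threshold.

\begin{corollary}\label{cor:main}
Let $(N,M,q)$ be a setting with $n\geq(\qmin+1)(\qmin+12)\,\qmax$.
For $r\in(0,1]$, the following are equivalent:
\begin{enumerate}[1.]
\setlength{\itemsep}{0pt}
\item some ordinally efficient and symmetric mechanism is $r$-partially strategyproof,
\item some ordinally efficient and symmetric mechanism is $r$-locally partially strategyproof,
\item $r\leq\qmin/(\qmin+1)$,
\item PS is $r$-partially strategyproof.
\end{enumerate}
If all capacities are equal, then $n\geq\qmin(\qmin+1)(\qmin+11)$ suffices.
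In particular, with unit capacities and $n\geq24$, the threshold is $1/2$.
\end{corollary}

\begin{proof}
The implication $1\Rightarrow2$ is immediate, $3\Rightarrow4$ is Theorem \ref{thm:ps}, and $4\Rightarrow1$ follows from Fact \ref{fact:ps}.
For $2\Rightarrow3$, choose $a$ with $q_a=\qmin$.
The other objects have total capacity at least $n-\qmin\geq(\qmin+11)\qmax$.
Choose any $b\neq a$, and add objects to $C$ until $W\geq(\qmin+11)q_b$ holds for the first time.
Then $W<(\qmin+12)\qmax$, and $W=(\qmin+11)\qmin$ if all capacities are equal.
In both cases, \eqref{eq:size} holds and Theorem \ref{thm:imp} applies.
\end{proof}

For an individual mechanism, local and global partial strategyproofness can differ \citep{MS20a}.
By Corollary \ref{cor:main}, this difference disappears at the optimum in large markets: a designer who guards only against adjacent swaps cannot reach a higher bound.

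When capacities are large, Corollary \ref{cor:main} needs many objects.
The next result applies to settings with only a few.

\begin{theorem}\label{thm:small}
Let $(N,M,q)$ be a setting with $\qmin\geq8$ and $n\geq3\,\qmax$.
If a mechanism is ordinally efficient, symmetric, and $r$-locally partially strategyproof, then $r<(\qmin+4)/(\qmin+5)$.
\end{theorem}

The proof is in Appendix \ref{app:small}.
In these settings, no ordinally efficient and symmetric mechanism exceeds the degree of PS by $4/\qmin^2$ or more.
None of them exceeds the degree that PS would guarantee with four more units of each object.

Lastly, a large number of agents alone does not make PS optimal.

\begin{proposition}\label{prop:three}
Let $M=\{a,b,\varnothing\}$ with $q_a=1$, $q_b\geq2$, and $q_\varnothing=n\geq2q_b+2$.
Then the degree of PS is $1/2$, but some ordinally efficient and symmetric mechanism is $2/3$-partially strategyproof.
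\end{proposition}

The proof is in Appendix \ref{app:three}.
Proposition \ref{prop:three} shows that the bound of Theorem \ref{thm:imp} can fail in the two-school markets of Example \ref{ex:two}, whatever the number of agents.
By contrast, condition \eqref{eq:size} can be met with four objects, since $C$ may consist of one object of large capacity.

\begin{remark}
We have not optimized the constants in \eqref{eq:size}.
Our results do not give the exact threshold in the remaining settings, such as unit capacities with $4\leq n\leq23$.
We also do not claim that PS is the only mechanism that attains the threshold.
\end{remark}

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:ps}}\label{app:ps}

Like \citet{KM10}, we compare the direct cost of consuming a worse object with the indirect benefit of delaying the times at which objects run out.
We make this comparison separately for each object.

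Fix a profile $P$, and let $x=\PS(P)$.
Let $\tau_j$ be the time at which $j$ runs out, with $\tau_j=1$ if this does not happen before time $1$.
Let $N_j$ be the set of agents who receive $j$, and let $k_j=|N_j|$.
If $\tau_j<1$, then $q_j\leq k_j\tau_j<k_j$.
Hence
\begin{equation}\label{eq:k}
\tau_j<1\quad\Longrightarrow\quad k_j\geq q_j+1.
\end{equation}
Fix an agent $i$, label the objects so that $P_i:1\succ\dots\succ m$, and define
\[
R=\{j\in M \mid x_{i,j}>0\text{ and }\tau_j<1\}.
\]
Some object is available at every time $t<1$, and $i$ consumes $m$ only when nothing else is left.
Therefore $m\notin R$.
By \eqref{eq:k}, Theorem \ref{thm:ps} follows from the next lemma.

\begin{lemma}\label{lem:ps}
Let $u\in U_{P_i}$ be normalized so that $u(m)=0$.
If $u(j+1)\leq(1-1/k_j)\,u(j)$ for all $j\in R$, then no misreport raises $i$'s expected utility under PS at $P$.
\end{lemma}

\begin{proof}
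Fix a misreport $P_i'$.
Let $x'$ and $\tau'$ be the assignment and the run-out times at $(P_i',P_{-i})$.
In this second run, let $e(t)$ be the object that $i$ consumes at time $t$, and let $g(t)$ be the best available object according to the true order $P_i$.
Let $d_j$ be the total length of time during which $g(t)=j$ and $e(t)\neq j$.
Set $w_j=d_j/k_j$ for $j\in R$, and $w_j=0$ otherwise.

\begin{claim}\label{cl:delay}
For every object $j$, we have $\tau_j'-\tau_j\leq\sum_{f:\,\tau_f\leq\tau_j}w_f$.
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:delay}]
For an agent $h$, let $\sigma_{h,j}$ and $\sigma'_{h,j}$ be the maxima of $\tau_f$ and of $\tau'_f$ over the objects $f$ with $P_h:f\succ j$.
An empty maximum is $0$, and for $h=i$ both maxima refer to the true order.
Then $x_{h,j}=\max\{0,\tau_j-\sigma_{h,j}\}$ for all $h$.
Moreover,
\[
x'_{h,j}\geq\tau_j'-\sigma'_{h,j}\quad\text{for }h\neq i,\qquad\text{and}\qquad x'_{i,j}\geq\tau_j'-\sigma'_{i,j}-d_j.
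\]
We use induction in increasing order of $\tau_j$.
If $\tau_j=1$, then $\tau'_j-\tau_j\leq0$ and the claim holds.
If $\tau_j<1$, then $j$ is exhausted under $x$, and $i\in N_j$ holds exactly if $j\in R$.
Thus
\[
\sum_{h\in N_j}(\tau_j-\sigma_{h,j})=q_j\;\geq\;\sum_{h\in N_j}x'_{h,j}\;\geq\;\sum_{h\in N_j}(\tau'_j-\sigma'_{h,j})-k_jw_j,
\]
which gives
\begin{equation}\label{eq:avg}
\tau'_j-\tau_j\;\leq\;w_j+\frac1{k_j}\sum_{h\in N_j}(\sigma'_{h,j}-\sigma_{h,j}).
\end{equation}
If $h\in N_j$, then every object $f$ that $h$ prefers to $j$ has $\tau_f<\tau_j$.
The induction hypothesis therefore yields $\sigma'_{h,j}-\sigma_{h,j}\leq\sum_{f:\,\tau_f<\tau_j}w_f$.
Inserting this into \eqref{eq:avg} proves the claim.
\end{proof}

If $f\in R$ and $\tau_f\leq\tau_j$, then $i$ consumes $f$ in the truthful run while $j$ is available, so $f\leq j$.
With $T_l=\max_{j\leq l}\tau_j$ and $T'_l=\max_{j\leq l}\tau'_j$, Claim \ref{cl:delay} thus implies
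\[
T'_l-T_l\leq\sum_{j\leq l}w_j.
\]
In the truthful run, $i$ consumes objects from $\{1,\dots,l\}$ exactly during $[0,T_l)$.
In the second run, $g(t)\in\{1,\dots,l\}$ holds exactly during $[0,T'_l)$.
Hence
\begin{equation}\label{eq:benefit}
\int_0^1u(g(t))\,dt-\mathbb{E}_{x_i}[u]
=\sum_{l<m}\big(u(l)-u(l+1)\big)(T'_l-T_l)
\leq\sum_{j\in R}\frac{d_j}{k_j}\,u(j).
\end{equation}
We always have $u(e(t))\leq u(g(t))$, and $u(e(t))\leq u(j+1)$ whenever $g(t)=j\neq e(t)$.
Therefore
\begin{equation}\label{eq:cost}
\mathbb{E}_{x'_i}[u]-\int_0^1u(g(t))\,dt\leq-\sum_{j\in R}d_j\big(u(j)-u(j+1)\big).
\end{equation}
Adding \eqref{eq:benefit} and \eqref{eq:cost}, we obtain
\[
\mathbb{E}_{x'_i}[u]-\mathbb{E}_{x_i}[u]\leq\sum_{j\in R}d_j\left(u(j+1)-\Big(1-\frac1{k_j}\Big)u(j)\right)\leq0.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:imp}}\label{app:imp}

We first record the consequences of the three axioms that we use.
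Lemma \ref{lem:ic} contains the upper invariance and discounted dominance properties of \citet{MS21}, and Lemma \ref{lem:eff} is standard.
Lemma \ref{lem:equal} combines invariance and symmetry in a way that is familiar from \citet{MS20b}.

\begin{lemma}\label{lem:ic}
Let $\varphi$ be $r$-locally partially strategyproof, and fix $i$ and $P_{-i}$.
\begin{enumerate}[(i)]
\setlength{\itemsep}{0pt}
\item If two reports agree in their first $l$ positions, then they give $i$ the same share of each of these $l$ objects.
\item Suppose that $P_i$ ranks $e$ directly above $f$, and that $f$ is not last.
If $i$ obtains the vector $x$ from $P_i$ and the vector $y$ after swapping $e$ and $f$, then
\[
x_e-y_e\geq r\,(y_f-x_f).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_i:j_1\succ\dots\succ j_m$, and let $x$ and $y$ be $i$'s vectors before and after a swap of positions $t$ and $t+1$.
For $l<m$, the utility vector $(1,r,\dots,r^{l-1},0,\dots,0)$ is a limit of elements of $U_{P_i}\cap\URBI(r)$.
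Hence \eqref{eq:ic} gives
\begin{equation}\label{eq:disc}
\sum_{s=1}^{l}r^{s-1}(x_{j_s}-y_{j_s})\geq0.
\end{equation}
For $l<t$, the reverse inequality follows by regarding the swapped order as the true one.
Thus $x_{j_s}=y_{j_s}$ for all $s<t$.
This proves (i), because two orders that agree in their first $l$ positions are connected by adjacent swaps below position $l$.
Statement (ii) is then \eqref{eq:disc} for $l=t+1$.
\end{proof}

\begin{lemma}\label{lem:eff}
Let $x$ be undominated at $P$.
If some agent prefers $e$ to $f$ and receives $f$, then $e$ is exhausted by the agents who prefer $e$ to $f$.
\end{lemma}

\begin{proof}
Otherwise, some of $e$ is unassigned or is held by an agent who prefers $f$ to $e$.
The first agent can then replace a small amount of $f$ by $e$, either from the unassigned capacity or by a trade.
The resulting assignment dominates $x$.
\end{proof}

\begin{lemma}\label{lem:equal}
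Let $\varphi$ be symmetric and $r$-locally partially strategyproof.
Let $G\subseteq N$ be non-empty, fix the reports outside $G$, and let $\mathcal{Q}$ be a set of orders that agree from the top down to and including an object $e$.
Suppose that $e$ is exhausted by $G$ whenever all members of $G$ report orders from $\mathcal{Q}$.
Then, at each of these profiles, every member of $G$ has a share $q_e/|G|$ of $e$.
\end{lemma}

\begin{proof}
Fix $P^*\in\mathcal{Q}$, and use induction on the number of members who do not report $P^*$.
By Lemma \ref{lem:ic}(i), such a member keeps its share of $e$ when it switches to $P^*$.
This share is therefore $q_e/|G|$ by the induction hypothesis.
The members who report $P^*$, if there are any, divide the remainder equally by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:imp}]
Set
\[
k=q_a+1,\qquad\delta=\frac{q_b}{W},\qquad\lambda=\frac{q_a+\delta}{k}.
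\]
Then $\delta\leq1/(q_a+11)$ and $1/2<\lambda<1$.
Assume towards contradiction that $\varphi$ is ordinally efficient, symmetric, and $r$-locally partially strategyproof with $r>q_a/k$.

Let $D=M\setminus(C\cup\{a,b\})$.
This set is non-empty because $n\geq kW>W+q_a$.
Fix one ranking within $C$ and one within $D$, and define five orders:
\begin{align*}
P^{ab}&:\;C\succ a\succ b\succ D, & P^{C}&:\;C\succ D\succ b\succ a,\\
P^{ba}&:\;C\succ b\succ a\succ D, & P^{D}&:\;D\succ C\succ b\succ a,\\
P^{b}&:\;C\succ b\succ D\succ a.
\end{align*}
Since $D$ is non-empty, Lemma \ref{lem:ic}(ii) applies to the swap between $P^{ab}$ and $P^{ba}$ in both directions.

Choose disjoint sets of agents $K$, $L$, and $F$ with
\[
|K|=k,\qquad|L|=W-1,\qquad|F|=(k-1)(W-1).
\]
Together they contain $kW\leq n$ agents.
We call a profile \emph{admissible} if every agent in $K\cup L$ reports $P^{ab}$, $P^{ba}$, or $P^b$, every agent in $F$ reports $P^C$, and all remaining agents report $P^D$.

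\begin{claim}\label{cl:basic}
The following statements hold at every admissible profile.
\begin{enumerate}[(i)]
\setlength{\itemsep}{0pt}
\item Every agent in $K\cup L$ has a total share $\lambda$ of the objects outside $C$.
\item Object $b$ is exhausted by $K\cup L$.
\item If an agent with report $P^{ab}$ receives $b$, then $a$ is exhausted by the agents who report $P^{ab}$, and there are more than $q_a$ of them.
\item If an agent with report $P^{ab}$ or $P^{ba}$ receives an object from $D$, then $a$ is exhausted by the agents who report $P^{ab}$ or $P^{ba}$.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:basic}]
(i) The set $G=K\cup L\cup F$ has $kW$ members, and the objects outside $D$ have total capacity $W+q_a<kW$.
Thus, at every admissible profile, some member of $G$ receives an object from $D$.
By Lemma \ref{lem:eff}, each $c\in C$ is then exhausted by $G$.
The same argument applies whenever the members of $G$ report any orders from $\{P^{ab},P^{ba},P^b,P^C\}$.
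By Lemma \ref{lem:equal}, each member's total share of $C$ is
\[
\frac{W-q_b}{kW}=\frac{1-\delta}{k}=1-\lambda.
\]

(ii) By (i), the agents in $K\cup L$ hold a total of
\[
k\lambda+(W-1)\lambda>q_a+\frac{W-1}{2}\geq q_a+q_b
\]
outside $C$.
One of them therefore receives an object from $D$.
Exactly the agents in $K\cup L$ prefer $b$ to that object, so Lemma \ref{lem:eff} applies.

(iii) Only $P^{ab}$ ranks $a$ above $b$, so the first assertion follows from Lemma \ref{lem:eff}.
The agent who receives $b$ has less than one unit of $a$, which gives the second.

(iv) This follows from Lemma \ref{lem:eff}, since the other three orders rank $a$ last.
\end{proof}

Next, we determine the share of $b$ that a member of $K$ obtains by a swap.

\begin{claim}\label{cl:swap}
Consider an admissible profile at which one agent $i\in K$ reports $P^{ba}$, the other members of $K$ report $P^{ab}$, and each member of $L$ reports $P^{ba}$ or $P^b$.
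Then $i$'s share of $b$ is $\delta$.
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:swap}]
Let the members of $G=L\cup\{i\}$ report arbitrary orders from $\{P^{ba},P^b\}$.
Only $q_a$ agents report $P^{ab}$, so none of them receives $b$ by Claim \ref{cl:basic}(iii).
By Claim \ref{cl:basic}(ii), $b$ is exhausted by $G$.
Lemma \ref{lem:equal} now gives every member of $G$ the share $q_b/W=\delta$.
\end{proof}

The central step is to show that the members of $K$ receive none of $b$ when all of them report $P^{ab}$.
For $S\subseteq L$, let $P(S)$ be the admissible profile at which the members of $K$ report $P^{ab}$, those of $S$ report $P^{ba}$, and those of $L\setminus S$ report $P^b$.

\begin{claim}\label{cl:none}
For every $S\subseteq L$, each member of $L$ has a share $q_b/(W-1)$ of $b$ at $P(S)$.
In particular, no member of $K$ receives $b$ at $P(S)$.
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:none}]
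We use downward induction on $|S|$.
Fix $S$, and suppose that the claim holds for all strict supersets of $S$, which is vacuous for $S=L$.
By Lemma \ref{lem:ic}(i), an agent $h\in L\setminus S$ has the same share of $b$ at $P(S)$ as at $P(S\cup\{h\})$, namely $q_b/(W-1)$.
If $S$ is empty, we are done.
Otherwise, by symmetry and Claim \ref{cl:basic}(ii), each member of $S$ has a share of at most $q_b/(W-1)$, with equality unless the members of $K$ receive $b$.

Suppose, then, that $S$ is non-empty and that the members of $K$ receive $b$ at $P(S)$.
By Claim \ref{cl:basic}(iii) and symmetry, each member of $K$ has a share $q_a/k$ of $a$, and the members of $S$ have none.
We distinguish two cases.

\medskip
\noindent\emph{Case I: $|S|\geq k$.}
Let some $i\in K$ switch to $P^{ba}$.
At the new profile, $i$'s share of $b$ is $\delta$ by Claim \ref{cl:swap}.
At least $k+1$ agents report $P^{ba}$, so $i$'s share of $a$ is at most $q_a/(k+1)$ by symmetry.
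Regard $P^{ba}$ as $i$'s true order and $P^{ab}$ as a misreport that leads back to $P(S)$.
Lemma \ref{lem:ic}(ii) yields
\[
\delta\;\geq\;r\left(\frac{q_a}{k}-\frac{q_a}{k+1}\right)\;>\;\frac{q_a^2}{(q_a+1)^2(q_a+2)}\;\geq\;\frac1{q_a+11},
\]
where the last inequality is equivalent to $7q_a^2\geq5q_a+2$.
This contradicts $\delta\leq1/(q_a+11)$.

\medskip
\noindent\emph{Case II: $1\leq|S|\leq q_a$.}
Let some $h\in S$ switch to $P^{ab}$.
At the new profile, $k+1$ agents report $P^{ab}$.
They have a common share $\alpha\leq q_a/(k+1)<\lambda$ of $a$, so by Claim \ref{cl:basic}(i) they receive $b$ or an object from $D$.
By Claim \ref{cl:basic}(iii) and (iv), $a$ is exhausted by the agents who report $P^{ab}$ or $P^{ba}$.
At most $q_a-1$ agents report $P^{ba}$, and each holds at most one unit.
Hence $\alpha\geq1/(k+1)$.
Lemma \ref{lem:ic}(ii), applied to agent $h$ at $P(S)$, yields
\[
\frac{q_b}{W-1}\;\geq\;r\alpha\;>\;\frac{q_a}{(q_a+1)(q_a+2)}\;\geq\;\frac1{q_a+5}.
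\]
This contradicts $W-1\geq(q_a+10)q_b$.
\end{proof}

Now consider an agent $i\in K$ at $P(\emptyset)$.
Its share of $a$ is at most $q_a/k$ by symmetry, and its share of $b$ is $0$ by Claim \ref{cl:none}.
If it switches to $P^{ba}$, then its share of $b$ becomes $\delta$ by Claim \ref{cl:swap}.

After this switch, $i$'s share of $a$ must be $\lambda-\delta$.
Indeed, if it were smaller, then $i$ would receive an object from $D$, and $a$ would be exhausted by $K$ by Claim \ref{cl:basic}(iv).
But the members of $K$ would hold less than
\[
(k-1)\lambda+(\lambda-\delta)=q_a
\]
of $a$ in total.
Lemma \ref{lem:ic}(ii), applied to agent $i$ at $P(\emptyset)$, therefore gives
\[
r\delta\;\leq\;\frac{q_a}{k}-(\lambda-\delta)\;=\;\frac{q_a}{k}\,\delta.
\]
Since $\delta>0$, this contradicts $r>q_a/k$.
\end{proof}

\section{Proof of Theorem \ref{thm:small}}\label{app:small}

\begin{proof}[Proof of Theorem \ref{thm:small}]
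Since $n\geq3\qmax$, there are at least three objects.
Choose $a$ with $q_a=\qmin$, choose any $b\neq a$, and let $D=M\setminus\{a,b\}$.
It suffices to derive a contradiction for $r=(q_a+4)/(q_a+5)$.
We use the orders $P^{ab}$, $P^{ba}$, $P^b$, and $P^D$ from Appendix \ref{app:imp} with $C=\emptyset$.

Choose disjoint sets $K$ of $q_a+1$ agents and $L$ of $2q_b-2$ agents.
Their members report $P^{ab}$, $P^{ba}$, or $P^b$, and all other agents report $P^D$.
Because $|K\cup L|>q_a+q_b$, some member of $K\cup L$ always receives an object from $D$.
Hence statements (ii), (iii), and (iv) of Claim \ref{cl:basic} again follow from Lemma \ref{lem:eff}.

For $H\subseteq K$, let $Q(H)$ be the profile at which the members of $H$ report $P^{ba}$, those of $K\setminus H$ report $P^{ab}$, and those of $L$ report $P^b$.
Let $H$ be non-empty.
Whenever the members of $L\cup H$ report orders from $\{P^{ba},P^b\}$, at most $q_a$ agents report $P^{ab}$, so $b$ is exhausted by $L\cup H$.
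By Lemma \ref{lem:equal}, at $Q(H)$ each member of $H$ has a share
\[
\frac{q_b}{2q_b-2+|H|}
\]
of $b$, and the members of $K\setminus H$ have none.
Fix two agents $i,h\in K$, and consider three profiles.

\begin{enumerate}[I.]
\item At $Q(\{i,h\})$, both agents have a share $1/2$ of $b$.
Agent $h$ also has a share $1/2$ of $a$.
Otherwise it would receive an object from $D$, and $a$ would be exhausted by $K$, whose members would hold less than $(q_a-1)+1/2+1/2=q_a$ of it.

\item At $Q(\{i\})$, agent $h$ does not receive $b$.
By step I and Lemma \ref{lem:ic}(ii), its share of $a$ is at least $(1+r)/2$.
By symmetry, the same holds for all $q_a$ members of $K\setminus\{i\}$.
Thus $i$'s share of $a$ is at most $q_a(1-r)/2$.
Its share of $b$ is $q_b/(2q_b-1)\leq q_a/(2q_a-1)$.

\item At $Q(\emptyset)$, the members of $K$ cannot all obtain $a$ with certainty, and every other agent ranks $a$ last.
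By Lemma \ref{lem:eff} and symmetry, $i$'s share of $a$ is $q_a/(q_a+1)$.
\end{enumerate}

Lemma \ref{lem:ic}(ii), applied to agent $i$ at $Q(\{i\})$ with the misreport $P^{ab}$, now gives
\[
\frac{q_a}{2q_a-1}\;\geq\;r\left(\frac{q_a}{q_a+1}-\frac{q_a(1-r)}{2}\right)
=\frac{q_a(q_a+4)(q_a+9)}{2(q_a+1)(q_a+5)^2}.
\]
This is equivalent to $3q_a^2-11q_a-86\leq0$, which is false for $q_a\geq8$.
\end{proof}

\section{Proof of Proposition \ref{prop:three}}\label{app:three}

\begin{proof}[Proof of Proposition \ref{prop:three}]
The degree of PS is $1/2$ by Theorem \ref{thm:ps} and Example \ref{ex:two}.
To construct a better mechanism, write
\[
P^{ab}:a\succ b\succ\varnothing,\quad P^{ba}:b\succ a\succ\varnothing,\quad P^a:a\succ\varnothing\succ b,\quad P^b:b\succ\varnothing\succ a.
\]
Call a profile \emph{special} if exactly one agent ranks $a$ first, exactly one agent reports $P^{ba}$, and the number $p$ of agents who report $P^b$ satisfies $\delta=q_b/(p+1)\leq3/4$.
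At such a profile, PS gives these two agents the shares
\[
\Big(\frac{1+\delta}2,\;0,\;\frac{1-\delta}2\Big)\qquad\text{and}\qquad\Big(\frac{1-\delta}2,\;\delta,\;\frac{1-\delta}2\Big)
\]
of $(a,b,\varnothing)$.
Let $\varphi$ move $\delta/6$ of $a$ from the second agent to the first, and $\delta/6$ of $\varnothing$ in the opposite direction.
This is feasible because $\delta\leq3/4$.
In all other respects, $\varphi$ coincides with PS.

The mechanism is symmetric because neither of the two agents has an equal.
To see that it is ordinally efficient, note that $\varphi(P)$ has the same column sums as $\PS(P)$ and no additional positive entries.
If $y$ dominated $\varphi(P)$, then $\PS(P)+\varepsilon(y-\varphi(P))$ would be an assignment that dominates $\PS(P)$ for small $\varepsilon>0$.

Fix $i$ and $P_{-i}$.
Let $\ell$ be the share of $a$ that $i$ loses under $\varphi$ by switching from $P^{ab}$ to $P^{ba}$, and let $\gamma$ be the share of $b$ that it gains.
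It suffices to prove
\begin{equation}\label{eq:two}
\ell\geq\tfrac23\gamma\qquad\text{and}\qquad\gamma\geq\tfrac23\ell.
\end{equation}
Indeed, these are the constraints between $P^{ab}$ and $P^{ba}$, and they imply $\ell,\gamma\geq0$.
Agent $i$ never receives an object that it ranks below $\varnothing$.
It has the same share of $a$ under $P^a$ and $P^{ab}$, and the same share of $b$ under $P^b$ and $P^{ba}$.
Hence, if $\varnothing$ is truly its last choice, then every report is weakly worse than $P^{ab}$ or $P^{ba}$.
Otherwise, the truthful report maximizes its share of its first choice and gives it none of its last choice.

We apply Lemma \ref{lem:ps} with the utilities $(1,2/3,0)$.
Since $q_b\geq2$, PS always satisfies the second inequality in \eqref{eq:two}.
PS also satisfies the first, unless, under the report $P^{ab}$, object $a$ runs out before time $1$ and has exactly two recipients.

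We need one more observation about PS.
Suppose that exactly one other agent ranks $a$ first and that, under $P^{ab}$, this agent and $i$ each obtain half of $a$.
Let $\beta$ be $i$'s share of $b$ under $P^{ba}$.
Under $P^{ab}$, the two agents together consume at most $\max\{0,2t-1\}\leq t$ of $b$ by time $t$, so $b$ lasts at least until time $\beta$.
Therefore
\begin{equation}\label{eq:gamma}
\gamma\leq\min\{\beta,1/2\}.
\end{equation}
Let $p$ be the number of other agents who report $P^b$, and let $\delta=\min\{1,q_b/(p+1)\}$.

\begin{enumerate}[I.]
\item \emph{Exactly one other agent ranks $a$ above $\varnothing$, and it ranks $a$ first.}
Here $\beta=\delta$, and the loss under PS is $\delta/2$.
If $\delta>3/4$, then $i$'s assignments are those of PS, and $\ell>3/8\geq\frac23\gamma$ by \eqref{eq:gamma}.
If $\delta\leq3/4$, then $\ell=2\delta/3$ and $p\geq q_b$.
Under $P^{ab}$, at most $q_b/2$ of $b$ is left at time $1/2$, and any remainder is shared by at least $p+1$ agents.
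Thus $\delta/2\leq\gamma\leq\delta$, which gives \eqref{eq:two}.

\item \emph{Exactly one other agent ranks $a$ above $\varnothing$, and it reports $P^{ba}$.}
Here $\gamma=\min\{1,q_b/(p+2)\}$, and the loss under PS is $\delta/2+\max\{0,\gamma-1/2\}$.
If $\delta>3/4$, then $i$'s assignments are those of PS, and $\ell\geq\max\{3/8,\gamma-1/8\}\geq\frac23\gamma$.
If $\delta\leq3/4$, then $\ell=2\delta/3+\max\{0,\gamma-1/2\}$ and $\gamma\leq\delta\leq\frac32\gamma$.
Thus $\frac23\gamma\leq\ell\leq\frac32\gamma$.

\item \emph{The number of other agents who rank $a$ above $\varnothing$ is not one.}
Then $i$'s assignments are those of PS.
We only need to consider the case in which $a$ runs out before time $1$ with exactly two recipients under $P^{ab}$.
Agents who rank $a$ first always receive it, and agents who report $P^{ba}$ are treated alike.
Hence exactly one other agent ranks $a$ first, and at least one reports $P^{ba}$.
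Agent $i$'s share of $a$ is $1/2$ under $P^{ab}$ and at most $(1-\beta)/3$ under $P^{ba}$.
By \eqref{eq:gamma}, $\ell\geq1/6+\beta/3\geq\frac23\gamma$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
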